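# A short proof of the convergence rates of Nyström kernel exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Sutherland, Strathmann, Arbel and Gretton on score matching in a Nyström subspace. The random basis is handled by one telescoping sum, and the rest of the argument uses an orthogonal projection and two variance computations. No exponential concentration inequality is needed. We recover the rates of the theorem for every smoothness level, and we remove a logarithm from its hypothesis: $m=\Omega(n^\theta)$ basis points suffice in place of $\Omega(n^\theta\log n)$.

## 1 INTRODUCTION

We consider density estimation in an exponential family whose natural parameter lies in a reproducing kernel Hilbert space (RKHS). Sriperumbudur et al. (2017) obtained convergence rates for regularized score matching in this model. Their estimator solves a linear system of size $nd$, for $n$ samples in dimension $d$. Sutherland et al. (2018) restricted the fit to a subspace built from $m$ of the samples. Their main result, Theorem 2 of that paper, shows that the rate in Fisher divergence is preserved once $m=\Omega(n^\theta\log n)$, where $\theta\in[\frac13,\frac12]$ depends on the smoothness of the target.

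Most of the work in their proof goes into showing that the random subspace approximates *every* smooth function at once. This uses an operator Bernstein inequality, and a long variance calculation for the $d$ correlated derivatives at each point. A calculus of projected inverses then carries the result over to the estimator.

We observe that the subspace only has to approximate *one* function, the true parameter, in one norm. This can be proved by adding basis vectors one at a time and tracking the length of the residual. Section 2 describes the estimator and earlier work, and Section 3 states the result. Appendix A fixes the setting, and Appendix B contains the proof.

## 2 SCORE MATCHING IN RANDOM SUBSPACES

### 2.1 Kernel exponential families

Let $\mathcal H$ be an RKHS with a bounded kernel $k$ on an open set $\Omega\subseteq\mathbb R^d$, and let $q_0$ be a probability density on $\Omega$. Each $f\in\mathcal H$ defines a density
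$$p_f=e^{f-A(f)}q_0,\qquad A(f)=\log\int e^fq_0 .$$
We observe $X_1,\dots,X_n$ drawn i.i.d. from $p_0=p_{f_0}$. Score matching (Hyvärinen, 2005) targets the Fisher divergence
$$J(p_0\|p_f)=\tfrac12\int p_0\,\|\nabla\log p_f-\nabla\log p_0\|_2^2 .$$
Up to a constant, this is estimated by
$$\hat J(f)=\frac1n\sum_{a=1}^n\sum_{i=1}^d\Big[\tfrac12(\partial_if)^2+\partial_i^2f+\partial_if\,\partial_i\log q_0\Big](X_a).$$
Given basis points $Y_1,\dots,Y_m$ and $\lambda>0$, the Nyström estimator of Sutherland et al. (2018) is
$$f^m_{\lambda,n}=\operatorname*{argmin}_{f\in\mathcal H_Y}\ \hat J(f)+\tfrac\lambda2\|f\|_{\mathcal H}^2,\qquad \mathcal H_Y=\operatorname{span}\{\partial_ik(Y_a,\cdot):a\le m,\ i\le d\}.$$

### 2.2 Prior analyses

**Nyström methods.** The original proof follows Rudi et al. (2015) in bounding the operator norm of a projection error. This remains a standard route (e.g. Kalinke et al., 2026). Zhou et al. (2020) place the estimator in a general family of score estimators, and Yuan et al. (2026) give rates for a related estimator with random centres. We know of no earlier proof of the theorem other than the original.

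**Galerkin methods.** Minimizing a quadratic over a subspace is an orthogonal projection in the energy norm, which is the principle behind the lemma of Céa (1964). Filipović and Tissot-Daguette (2026, Proposition 3.9) record this for Nyström kernel estimators. Our Lemma 1 is an application of it.

**Greedy and online approximation.** The two inequalities that start the proof of Lemma 2 are adapted from the analyses of the orthogonal greedy algorithm (DeVore and Temlyakov, 1996) and the randomized Kaczmarz method (Strohmer and Vershynin, 2009). Three results are close to that lemma:

- Griebel and Oswald (2017) bound the expected error of projection onto a random span, in the ambient Hilbert norm.
- Liang and Recht (2021) telescope the errors of minimum-norm interpolants and obtain a prediction error $O(1/m)$ for the best one. This is essentially the case of no smoothness.
- Berthier et al. (2020) obtain faster prediction rates for the best iterate of stochastic gradient descent. They need a regularity assumption on the features that is not available here.

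Lemma 2 controls both kinds of error together, and gains from smoothness without any such assumption. It uses polynomial weights in the telescoping sum, a device familiar from stochastic optimization (e.g. Lacoste-Julien et al., 2012).

## 3 THEORY

**Theorem 1.** *Suppose the assumptions of Appendix A.1 hold with smoothness $\beta\ge0$. Put*
$$b=\min(\beta,\tfrac12),\qquad \theta=\frac1{2(b+1)},\qquad\lambda=n^{-\theta}.$$
*Let $Y$ be a uniformly random subset of $m$ sample points, where $m=\Omega(n^\theta)$, and write $\hat p=p_{f^m_{\lambda,n}}$. Then*
$$\|f^m_{\lambda,n}-f_0\|_{\mathcal H}=O_{p_0}\big(n^{-\frac b{2(b+1)}}\big),\qquad J(p_0\|\hat p)=O_{p_0}\big(n^{-\frac{2b+1}{2(b+1)}}\big).$$
*The Hellinger distance between $\hat p$ and $p_0$ is $O_{p_0}(n^{-\frac b{2(b+1)}})$, and so is the $L^r$ distance for each $1\le r\le\infty$ with $q_0\in L^r$. Both $\mathrm{KL}(p_0\|\hat p)$ and $\mathrm{KL}(\hat p\|p_0)$ are $O_{p_0}(n^{-\frac b{b+1}})$.*

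This is Theorem 2 of Sutherland et al. (2018) with a weaker requirement on $m$. The condition $q_0\in L^r$ is implicit there, since their $L^r$ bound carries the factor $\|q_0\|_{L^r}$. Appendix C.3 shows that it cannot be dropped.

**Proof outline.** We use a single norm, for which
$$\|f-f_0\|_\lambda^2=2J(p_0\|p_f)+\lambda\|f-f_0\|^2_{\mathcal H}.\tag{1}$$
All the rates follow from $\|f^m_{\lambda,n}-f_0\|_\lambda=O_{p_0}(\lambda^{b+1/2})$.

The Nyström estimator is the projection of the unrestricted estimator in the empirical version of this norm. Since $\lambda\ge n^{-1/2}$, a variance bound is enough to compare the two versions. The error therefore reduces to bias, noise, and the distance from $f_0$ to $\mathcal H_Y$ (Lemma 1).

To bound that distance, we project $f_0$ onto more and more basis vectors. On average, each new vector lowers the squared RKHS norm of the residual by at least a fixed multiple of its Fisher error. The total decrease is limited, so some residual along the way is small (Lemma 2). We never need to know which one, because all the projections lie in $\mathcal H_Y$.

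**Remarks.** The logarithm in the original hypothesis is a coupon-collector effect. If basis vectors are drawn uniformly from $N$ orthonormal directions, approximating every vector requires seeing every direction, which takes about $N\log N$ draws. Capturing a fixed fraction of one given vector takes only $O(N)$.

Theorem 2 in Appendix B.3 is a finite-sample version with explicit constants. The same proof covers dimension subsampling and gives high-probability bounds (Appendix C).

## 4 CONCLUSION

The rates for Nyström kernel exponential families follow from Hilbert space geometry and second moments. Following one target through the random subspace removes both the operator concentration argument and the logarithmic oversampling.

---

# Appendices

## A Preliminaries

From here on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $\mathcal H$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. We write $(u\otimes v)h=\langle v,h\rangle u$.

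### A.1 Assumptions

The following conditions are implied by those in Appendix A.3 of Sutherland et al. (2018).

**(A)** $p_0=p_{f_0}$ for some $f_0\in\mathcal H$, and $q_0$ is positive and $C^1$ on $\Omega$.

**(B)** The derivatives $\partial^{\alpha,\alpha}k$ exist and are continuous for $|\alpha|\le2$.

Under (B), $\mathcal H$ is separable, its elements are $C^2$, and $\partial^\alpha h(x)=\langle h,\partial^\alpha k(x,\cdot)\rangle$ for $|\alpha|\le2$ (Steinwart and Christmann, 2008, Lemmas 4.33 and 4.34 and Corollary 4.36). These textbook facts are the only results we cite in proving Theorem 1.

**(C)** There are positive constants such that, for all $x$ and $i$,
$$\|k(x,\cdot)\|\le\kappa,\quad\|\partial_ik(x,\cdot)\|\le\kappa_1,\quad\|\partial_i^2k(x,\cdot)\|\le\kappa_2,\quad|\partial_i\log q_0(x)|\le Q.$$

**(D)** For each $i$, $p_0(x)\|\partial_ik(x,\cdot)\|\to0$ as $x$ tends to a point of $\partial\Omega$ or to infinity.

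**(E)** $f_0\in\operatorname{range}(C^\beta)$ for some $\beta\ge0$, where $C$ is defined next.

### A.2 Operator definitions

Following Sriperumbudur et al. (2017), set
$$C_x=\sum_{i=1}^d\partial_ik(x,\cdot)\otimes\partial_ik(x,\cdot),\qquad \xi_x=\sum_{i=1}^d\big[\partial_i^2k(x,\cdot)+\partial_i\log q_0(x)\,\partial_ik(x,\cdot)\big].$$
Let $C=\mathbb E\,C_{X_1}$, and let $\hat C$ and $\hat\xi$ be the sample means of $C_{X_a}$ and $\xi_{X_a}$. The reproducing property gives
$$J(p_0\|p_f)=\tfrac12\langle f-f_0,C(f-f_0)\rangle,\qquad \hat J(f)=\tfrac12\langle f,\hat Cf\rangle+\langle f,\hat\xi\rangle .$$
With $C_\lambda=C+\lambda I$ and $\hat C_\lambda=\hat C+\lambda I$, define
$$\|h\|_\lambda^2=\langle h,C_\lambda h\rangle,\qquad\|h\|_{\lambda,n}^2=\langle h,\hat C_\lambda h\rangle,\qquad D(V)=\min_{g\in V}\|f_0-g\|_\lambda ,$$
where $V$ is a finite-dimensional subspace. The first norm satisfies (1). Finally, put
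$$\eta=\hat\xi+\hat Cf_0,\qquad K=d\kappa_1^2,\qquad\sigma=d(\kappa_2+Q\kappa_1)+K\|f_0\|.$$
By (C), $\|C_x\|_{\rm HS}\le K$ and $\|\xi_x+C_xf_0\|\le\sigma$.

### A.3 Two standard facts

**Smoothness.** Since $b\le\beta$, (E) lets us write $f_0=C^bg_0$. Put $R=\|g_0\|$. Since $b\le\frac12$, we have $t^b(t+\lambda)^{-1/2}\le\lambda^{b-1/2}$ for $t\ge0$, and so $\|C_\lambda^{-1/2}f_0\|\le R\lambda^{b-1/2}$. By Cauchy–Schwarz,
$$|\langle f_0,h\rangle|\le S\|h\|_\lambda\quad\text{for all }h\in\mathcal H,\qquad S:=R\lambda^{b-1/2}.\tag{2}$$

**Second moments.** The integration by parts of Hyvärinen (2005) shows that $\mathbb E\eta=0$. Indeed, for $h\in\mathcal H$,
$$p_0(x)\,\langle\xi_x+C_xf_0,h\rangle=\sum_i\partial_i(p_0\,\partial_ih)(x).$$
The $i$th summand is integrable by (C). By (D), $p_0\,\partial_ih$ vanishes at both ends of each maximal interval in $\Omega$ parallel to the $i$th axis. By Fubini's theorem, the summand therefore integrates to zero.

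Thus $\hat C-C$ and $\eta$ are both averages of $n$ centred i.i.d. elements of a Hilbert space. Variances add, so
$$\mathbb E\|\hat C-C\|^2\le\mathbb E\|\hat C-C\|_{\rm HS}^2\le\frac{K^2}n,\qquad\mathbb E\|\eta\|^2\le\frac{\sigma^2}n.\tag{3}$$

## B Convergence rate of the estimator (Theorem 1)

### B.1 Decomposition

The first lemma is deterministic, so $\mathcal H_Y$ may depend on the data in any way.

**Lemma 1.** *With $M=1+\|\hat C-C\|/\lambda$,*
$$\|f^m_{\lambda,n}-f_0\|_\lambda\le M\Big(D(\mathcal H_Y)+\lambda S+\frac{\|\eta\|}{\sqrt\lambda}\Big).$$

*Proof.* The numbers $\|h\|_\lambda^2$ and $\|h\|_{\lambda,n}^2$ are both at least $\lambda\|h\|^2$, and they differ by at most $\|\hat C-C\|\,\|h\|^2$. Hence each of the two norms is at most $\sqrt M$ times the other.

Let $f_{\lambda,n}=-\hat C_\lambda^{-1}\hat\xi$. Up to a constant, the regularized objective equals $\frac12\|f-f_{\lambda,n}\|_{\lambda,n}^2$. So $f^m_{\lambda,n}=\Pi f_{\lambda,n}$, where $\Pi$ is the orthogonal projection onto $\mathcal H_Y$ for $\|\cdot\|_{\lambda,n}$. With $e=f_{\lambda,n}-f_0$, this gives
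$$\|f^m_{\lambda,n}-f_0\|_{\lambda,n}\le\|\Pi f_0-f_0\|_{\lambda,n}+\|\Pi e\|_{\lambda,n}\le\sqrt M\,D(\mathcal H_Y)+\|e\|_{\lambda,n}.$$
Since $\hat C_\lambda e=-(\lambda f_0+\eta)$, (2) gives
$$\|e\|_{\lambda,n}^2=-\langle\lambda f_0+\eta,e\rangle\le\Big(\lambda S+\frac{\|\eta\|}{\sqrt\lambda}\Big)\|e\|_\lambda .$$
Hence $\|e\|_{\lambda,n}\le\sqrt M(\lambda S+\|\eta\|/\sqrt\lambda)$. Substitute this into the first display and return to $\|\cdot\|_\lambda$, which costs one more factor $\sqrt M$. ∎

### B.2 Approximation by a random span

**Lemma 2.** *Let $v_1,\dots,v_m$ be independent random vectors in $\mathcal H$ with $\|v_j\|\le1$. Suppose that, for some $L>0$, $\langle h,Ch\rangle\le L\,\mathbb E\langle h,v_j\rangle^2$ for all $h$ and $j$. Then their span $V$ satisfies*
$$\mathbb E\,D(V)^2\le3\Big(\lambda+\frac{2L}m\Big)^2S^2 .$$

*Proof.* For $1\le j\le m+1$, let $r_j$ be $f_0$ minus its $\mathcal H$-orthogonal projection onto $\operatorname{span}\{v_1,\dots,v_{j-1}\}$. Put
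$$a_j=\mathbb E\|r_j\|^2,\qquad u_j=\big(\mathbb E\|r_j\|_\lambda^2\big)^{1/2}.$$
Both are finite, since $\|r_j\|\le\|f_0\|$. Orthogonality gives $\|r_j\|^2=\langle f_0,r_j\rangle$, so by (2),
$$a_j\le Su_j.\tag{4}$$
Projecting onto the next span does at least as well as a single step along $v_j$:
$$\|r_{j+1}\|^2\le\|r_j-\langle r_j,v_j\rangle v_j\|^2\le\|r_j\|^2-\langle r_j,v_j\rangle^2.$$
As $v_j$ is independent of $r_j$, taking expectations gives $\mathbb E\langle r_j,Cr_j\rangle\le L(a_j-a_{j+1})$. Equivalently,
$$u_j^2\le L(a_j-a_{j+1})+\lambda a_j.\tag{5}$$
Multiply (5) by $j^2$ and sum by parts, using $j^2-(j-1)^2\le2j$ and $j^2\le mj$. Then apply (4) and Cauchy–Schwarz:
$$T:=\sum_{j=1}^mj^2u_j^2\le(2L+\lambda m)\sum_{j=1}^mja_j\le(2L+\lambda m)\,S\sum_{j=1}^mju_j\le(2L+\lambda m)\,S\sqrt{mT}.$$
Hence $T\le m^3(\lambda+2L/m)^2S^2$. On the other hand, $f_0-r_j\in V$, so $u_j^2\ge\mathbb E\,D(V)^2$ for every $j$. Therefore $T\ge\frac{m^3}3\,\mathbb E\,D(V)^2$. ∎

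### B.3 Final bound

**Theorem 2.** *Assume (A)–(E). Let $Y_1,\dots,Y_m$ be i.i.d. from $p_0$, with any dependence on $X_1,\dots,X_n$. For all $n,m\ge1$ and $\lambda>0$,*
$$\mathbb E\|f^m_{\lambda,n}-f_0\|_\lambda\le\Big(1+\frac K{\lambda\sqrt n}\Big)\Big[\Big(3+\frac{4K}{\lambda m}\Big)R\lambda^{b+1/2}+\frac\sigma{\sqrt{\lambda n}}\Big].$$

*Proof.* Draw independent uniform indices $I_1,\dots,I_m\in\{1,\dots,d\}$, and let $v_j=\partial_{I_j}k(Y_j,\cdot)/\kappa_1\in\mathcal H_Y$. Then $\|v_j\|\le1$ and $K\,\mathbb E\langle h,v_j\rangle^2=\langle h,Ch\rangle$. Lemma 2 with $L=K$ gives
$$\big(\mathbb E\,D(\mathcal H_Y)^2\big)^{1/2}\le\sqrt3\Big(\lambda+\frac{2K}m\Big)S\le\Big(2+\frac{4K}{\lambda m}\Big)\lambda S.$$
Take expectations in Lemma 1 and apply Cauchy–Schwarz to its two factors. Their root mean squares are bounded by Minkowski's inequality, (3), and the last display. Since $\lambda S=R\lambda^{b+1/2}$, the claim follows. ∎

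*Proof of Theorem 1.* The indices of the subset $Y$ are distinct and independent of the data, so its points are i.i.d. from $p_0$ and Theorem 2 applies. Our choice of $\lambda$ satisfies $n^{-1/2}=\lambda^{b+1}$, so
$$\frac1{\lambda\sqrt n}=\lambda^b\le1,\qquad\frac1{\sqrt{\lambda n}}=\lambda^{b+1/2},\qquad\frac1{\lambda m}=O(1).$$
By Markov's inequality, $\|f^m_{\lambda,n}-f_0\|_\lambda=O_{p_0}(\lambda^{b+1/2})$. Now (1) gives the first two rates:
$$\|f^m_{\lambda,n}-f_0\|=O_{p_0}(\lambda^b),\qquad J(p_0\|\hat p)=O_{p_0}(\lambda^{2b+1}).$$

For the other distances we pass through the supremum norm, as do Sriperumbudur et al. (2017, Lemma A.1). Let $\varepsilon=\kappa\|f^m_{\lambda,n}-f_0\|$. Then $|f^m_{\lambda,n}-f_0|\le\varepsilon$ pointwise, so $|A(f^m_{\lambda,n})-A(f_0)|\le\varepsilon$ and $|\log(\hat p/p_0)|\le2\varepsilon$. Consequently,
$$\|\hat p-p_0\|_{L^r}\le(e^{2\varepsilon}-1)\|p_0\|_{L^r},\qquad\|\sqrt{\hat p}-\sqrt{p_0}\|_{L^2}\le e^\varepsilon-1,$$
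$$\mathrm{KL}(\hat p\|p_0)+\mathrm{KL}(p_0\|\hat p)=\int(\hat p-p_0)\log\frac{\hat p}{p_0}\le2\varepsilon(e^{2\varepsilon}-1).$$
Here $\|p_0\|_{L^r}<\infty$ when $q_0\in L^r$, because $f_0$ is bounded. We have $e^t-1\le te^t$, and $\varepsilon=O_{p_0}(\lambda^b)$ is bounded in probability, including when $b=0$. So the first two bounds are $O_{p_0}(\lambda^b)$ and the third is $O_{p_0}(\lambda^{2b})$. ∎

## C Complementary results

Nothing in this appendix is needed for Theorem 1.

### C.1 Dimension subsampling

Suppose we keep only $\ell\ge1$ uniformly chosen derivatives at each basis point, independently across points. Draw $I_j$ uniformly from those kept at $Y_j$. It is still uniform on $\{1,\dots,d\}$, so Theorems 1 and 2 hold unchanged.

Suppose instead that each derivative is kept independently with probability $\rho>0$. Do the same, setting $v_j=0$ if none is kept at $Y_j$. Lemma 2 then applies with $L=K/(1-(1-\rho)^d)$. The only change to Theorem 2 is that $4K$ becomes $4L$.

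### C.2 High-probability bounds

Let $\delta\in(0,1)$ and suppose $m\ge B:=\lceil\log(3/\delta)\rceil$. Form $B$ disjoint blocks of $m'=\lfloor m/B\rfloor$ basis points. By Lemma 2 and Markov's inequality, the span of each block has $D\le3(\lambda+2K/m')S$ with probability at least $\frac23$. The blocks are independent and $\mathcal H_Y$ contains all their spans. So $D(\mathcal H_Y)$ obeys this bound except with probability $3^{-B}\le\delta/3$.

McDiarmid's (1989) inequality says that a function of $n$ independent variables, which changes by at most $c$ when one variable changes, exceeds its mean by $t$ with probability at most $e^{-2t^2/(nc^2)}$. Apply it to $\|\hat C-C\|$ with $c=2K/n$ and to $\|\eta\|$ with $c=2\sigma/n$, bounding the means by (3). With $s=1+\sqrt{2\log(3/\delta)}$, Lemma 1 then gives, with probability at least $1-\delta$,
$$\|f^m_{\lambda,n}-f_0\|_\lambda\le\Big(1+\frac{Ks}{\lambda\sqrt n}\Big)\Big[\Big(4+\frac{6K}{\lambda m'}\Big)R\lambda^{b+1/2}+\frac{\sigma s}{\sqrt{\lambda n}}\Big].$$

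For $\lambda\ge Ks/\sqrt n$, this has the same order as the finite-sample bound in the appendix of Sutherland et al. (2018, Theorem 3). For $\lambda\ll n^{-1/2}$, our prefactor grows and their bound is sharper. The main theorem never uses that range.

### C.3 The condition $q_0\in L^r$

The condition always holds for $r=1$. Under the original assumptions it holds for every $r$ if $\Omega$ is bounded, since $p_0$ is then continuous on a compact closure. It also holds for every $r$ if $\Omega=\mathbb R^d$, since a density with a Lipschitz logarithm is bounded.

On general domains it is needed. Let $\Omega=\bigcup_{j\ge1}(j,j+4^{-j})$, with $q_0=2^j$ on the $j$th interval, so that $q_0\notin L^2$. Take $f_0=0$ and $k(x,y)=\phi(x)\phi(y)$, where $\phi\ge0$ is a nonzero smooth bump supported inside the first interval. All the other assumptions hold.

With probability tending to one, some $\phi'(Y_a)$ is nonzero and, by the central limit theorem, $\sum_a\phi''(X_a)\ne0$. The estimator is then $c\phi$ with $c\ne0$, so $A(c\phi)\neq0$. Outside the first interval, $\hat p-p_0$ is a nonzero multiple of $q_0$, and hence $\|\hat p-p_0\|_{L^2}=\infty$.
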